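\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{assumptionA}{Assumptions A}
\newtheorem*{assumptionB}{Assumptions B}
\newtheorem*{assumptionC}{Assumption C}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
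\newcommand{\bX}{\bm X}
\newcommand{\diff}{{\rm d}}
\newcommand{\ov}{\overline}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1:}}

\title{Optimal Weights for Indirect Inference in Time Series\\ Using the Empirical Characteristic Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary time series model can be fitted by minimizing the integrated weighted squared distance between the empirical and the true or simulated characteristic function of its blocks. We study how close this estimator can come to the Cram\'er--Rao bound when the block length and the nonnegative weight are chosen freely. For large classes of strongly mixing processes, Markov or not, any $q-1$ of the $q$ parameters can be estimated jointly with efficiency arbitrarily close to one. The last dimension can be lost only if some change of the parameter shrinks the characteristic function at all frequencies, and a normalization of the criterion recovers it. These classes contain Poisson driven time series of counts and symmetric processes. For the latter we find the exact efficiency frontier, and a necessary and sufficient condition for full efficiency. The condition holds for autoregressions with Gaussian, Laplace or Student-$t$ noise, and fails for stable laws with index near two. Long blocks are needed even for iid data, where the smallest loss with blocks of length $p$ can be of exact order $1/p$.
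\end{abstract}

\section{Introduction}

Consider a real-valued stationary time series $(X_j)_{j\in\Z}$ with law indexed by $\theta\in\Theta\subset\R^q$. When the likelihood is out of reach, a common way to estimate the true value $\theta_0$ is to fix a block length $p$ and a weight $w\ge0$ on $\R^p$, and to minimize
\begin{equation}\label{eq:crit}
\int_{\R^p}|\vp_n(t)-\vp(t,\theta)|^2\,w(\diff t).
\end{equation}
Here $\vp(\cdot,\theta)$ is the characteristic function (chf) of $p$ consecutive observations and $\vp_n$ is its empirical version. The method goes back to \citet{Paulson} and \citet{Heathcote} for iid data, and was developed for time series by \citet{KY}. \citet*{DSK} made it available for models that can only be simulated. They replace the chf by a Monte Carlo average over iid blocks, and show that this leaves the asymptotic covariance unchanged if enough blocks are used. By Bochner's theorem, the criteria \eqref{eq:crit} are also the squared maximum mean discrepancies with continuous translation invariant kernels; see \citet{Briol} and, for time series, \citet{AFP}.

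How much is lost by using \eqref{eq:crit} instead of the likelihood, if $p$ and $w$ are chosen well? Two constructions based on the chf are known to approach the Cram\'er--Rao bound, and \citet{DSK} refer to both. One solves an estimating equation whose weight is the Fourier transform of the score, which is complex and vector valued \citep{FM,KY}. The other couples different frequencies through the inverse of a covariance matrix or operator \citep{FM,Feuerverger,CCFG,CF}. Neither is of the form \eqref{eq:crit}, where one nonnegative function has to serve all $q$ parameters and different frequencies do not interact. For \eqref{eq:crit} itself, the results known to us concern particular models or parametric families of weights \citep{Heathcote,BM,Briol}.

This paper treats all weights and all block lengths. Our main result, Theorem~\ref{th:main}, covers strongly mixing processes that are symmetric, or count valued with a compound Poisson marginal, and two further classes. It shows that any $q-1$ parameters can be estimated jointly with efficiency arbitrarily close to one. The same is true for all $q$ parameters unless the model has a \emph{dispersion direction}, along which $|\vp(t,\theta)|$ decreases at some frequencies and increases at none. For symmetric processes we obtain the exact frontier of asymptotic covariance matrices. If there is a dispersion direction, it consists of explicit rank one perturbations of the inverse Fisher information. Theorem~\ref{th:norm} removes this remaining loss by fitting the chf only up to a constant factor. In particular, it gives efficiency arbitrarily close to one for all three parameters of the Poisson-AR model studied by \citet{DSK}.

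These results rest on a second use of long blocks, which has nothing to do with capturing serial dependence. When frequency vectors are placed far apart within one block, their chfs multiply and their relative errors add. The square in \eqref{eq:crit} then produces the interactions between frequencies that the criterion appears to lack. Consequently, long blocks help even for iid data. We give a model for iid counts where the best efficiency with $p=1$ is arbitrarily small, while it tends to one as $p\to\infty$.

The obstructions that we identify do occur. For symmetric stable laws with index near two, no weight and no block length is efficient for index and scale together, although either parameter can be estimated efficiently. For the location of a Gumbel law the efficiency never exceeds $4/5$.

Section~\ref{s2} introduces the estimators, and Section~\ref{s3} contains the assumptions and the main theorems. The role of the block length is quantified in Section~\ref{s4}. Specific models are discussed in Section~\ref{s5}. The proofs of the main results are collected in the Appendix.

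\section{Parameter estimation based on the empirical characteristic function}\label{s2}

We write $\la\cdot,\cdot\ra$ and $|\cdot|$ for the Euclidean inner product and norm, and $\Re z$, $\Im z$ and $\ov z$ for the real part, imaginary part and conjugate of $z$. A bar over a set denotes its closure. The point $\theta_0$ is interior to $\Theta$, and expectations without a subscript are taken under $\theta_0$. A frequency $t\in\R^p$ is identified with $(t,0)\in\R^{p+1}$.

\subsection{The integrated squared error estimator}

With $\bX_j=(X_j,\dots,X_{j+p-1})$ put
\[
\vp_n(t)=\frac1n\sum_{j=1}^ne^{i\la t,\bX_j\ra},\qquad e_t=e^{i\la t,\bX_1\ra},\qquad \vp(t,\theta)=\E_\theta e_t ,
\]
and abbreviate $\vp(t)=\vp(t,\theta_0)$ and $\dot\vp(t)=\nabla_\theta\vp(t,\theta_0)\in\CC^q$. A \emph{weight} is a finite nonnegative measure $w$ on some $\R^p$, so the block length is part of the weight. Let $\hat\theta_w$ minimize \eqref{eq:crit}, and define
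\begin{equation}\label{eq:KQ}
K_w=\int\Re\big(\ov{\dot\vp(t)}\,e_t\big)\,w(\diff t),\qquad
Q_w=\int\Re\big(\ov{\dot\vp(t)}\,\dot\vp(t)^T\big)\,w(\diff t).
\end{equation}
If $Q_w$ is nonsingular, then under the usual identifiability and smoothness conditions $\sqrt n(\hat\theta_w-\theta_0)$ is asymptotically normal with covariance
\begin{equation}\label{eq:V}
V_w=Q_w^{-1}W_wQ_w^{-1},
\end{equation}
where $W_w$ is the long-run covariance matrix of $K_w$ \citep[Theorem~2.1]{KY}. Theorem~3.3 of \citet{DSK} gives the same limit when the chf is approximated from $H$ iid blocks produced by a smooth simulator and $H/n\to\infty$. Our results are statements about the matrices \eqref{eq:V}, so they apply to both versions. Whenever we write $V_w$, it is understood that $Q_w$ is nonsingular.

\subsection{A normalized estimator}

Let $\hat\theta_w^\circ$ be obtained by minimizing $\int|\vp_n(t)-r\vp(t,\theta)|^2w(\diff t)$ over $\theta$ and an auxiliary factor $r>0$. This amounts to maximizing
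\begin{equation}\label{eq:normcrit}
\Re\int\vp_n(t)\,\ov{\vp(t,\theta)}\,w(\diff t)\Big/\Big(\int|\vp(t,\theta)|^2w(\diff t)\Big)^{1/2}.
\end{equation}
The same two integrals are needed for \eqref{eq:crit}, so there is no additional cost. Normalized criteria of this type are known as Cauchy--Schwarz divergences \citep{Jenssen}. The asymptotic covariance $V_w^\circ$ is the $\theta$-block of \eqref{eq:V} for the parameter $(\theta,r)$. Equivalently, it is given by \eqref{eq:KQ} and \eqref{eq:V} with $\dot\vp$ replaced by
\begin{equation}\label{eq:resid}
\dot\vp-\vp\,\frac{\int\Re(\ov\vp\,\dot\vp)\,\diff w}{\int|\vp|^2\,\diff w}.
\end{equation}

\begin{definition}
A matrix is \emph{attainable} if it is a limit of matrices $V_w$, and \emph{attainable after normalization} if it is a limit of matrices $V_w^\circ$.
\end{definition}

\section{Asymptotic efficiency of the parameter estimators}\label{s3}

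Two groups of assumptions are used throughout.

\begin{assumptionA}[Time series process]\mbox{}
\begin{enumerate}[label=$(a.\arabic*)$]
\item\label{a1} Under $\theta_0$ the process is $\alpha$-mixing with $\sum_{k\ge1}\alpha_k<\infty$.
\item\label{a2} For every $p$ the set $\{t\in\R^p:\vp(t)\ne0\}$ is dense in $\R^p$.
\end{enumerate}
\end{assumptionA}

\begin{assumptionB}[Scores]\mbox{}
\begin{enumerate}[label=$(b.\arabic*)$]
\item\label{b1} For every $n$ there is a square integrable score $S_n=S_n(X_1,\dots,X_n)$ with $\nabla_\theta\E_\theta g\,|_{\theta_0}=\E[gS_n]$ for all bounded measurable functions $g$ of $X_1,\dots,X_n$.
\item\label{b2} The sequence $|S_n|^2/n$ is uniformly integrable.
\item\label{b3} There is no $v\ne0$ such that $v^TS_n=0$ a.s.\ for all $n$.
\end{enumerate}
\end{assumptionB}

Condition \ref{a1} is weaker than the mixing condition of \citet{DSK}. Conditions \ref{b1} and \ref{b2} pass from a model with latent variables to its observed part, because the observed score is a conditional expectation of the complete one.

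\subsection{Influence functions}

A \emph{block function} is a bounded measurable function $g$ of finitely many $X_j$, and $g^{(k)}$ denotes $g$ shifted by $k$ time steps. Put
\[
[f,g]=\sum_{k\in\Z}\cov(f,g^{(k)}),\qquad \|g\|^2=[g,g].
\]
Let $\cH$ be the Hilbert space obtained from the real block functions by factoring out those of norm zero and completing. In $\cH$ constants vanish and $g^{(k)}=g$. We extend $[\cdot,\cdot]$ bilinearly to $\cH+i\cH$, and entrywise to vectors.

The following lemma identifies the Cram\'er--Rao bound in these terms. It is a version of the known principle that moments of long blocks exhaust the Fisher information \citep{Feuerverger,GL}.

\begin{lemma}\label{le:score}
Under Assumptions A and B there is a unique $s\in\cH^q$ with $\nabla_\theta\E_\theta g\,|_{\theta_0}=[s,g]$ for all block functions $g$. The matrix $J=[s,s^T]$ is nonsingular and equals $\lim_{n\to\infty}n^{-1}\E[S_nS_n^T]$.
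\end{lemma}

For $g\in\cH+i\cH$ and $K\in\cH^q$ define
\[
Dg=[s,g],\qquad \Phi(g)=\Re\big(\ov{Dg}\;g\big)\in\cH^q,\qquad Q(K)=[K,s^T],\qquad N(K)=Q(K)^{-1}K,
\]
the last one provided that the inverse exists. The map $N$ turns an estimating function into its influence function. It is continuous on its open domain, and $N(AK)=N(K)$ for nonsingular matrices $A$. The map $\Phi$ is quadratic, with $\Phi(zg)=|z|^2\Phi(g)$ for $z\in\CC$ and $\Phi(g+ih)=\Phi(g)+\Phi(h)$ for real $g,h$.

In this notation $K_w=\int\Phi(e_t)\,w(\diff t)$ and $Q_w=Q(K_w)$. The influence function of $\hat\theta_w$ is $\psi_w=N(K_w)$, and $V_w=[\psi_w,\psi_w^T]$. By \eqref{eq:resid}, that of $\hat\theta_w^\circ$ is $N(K_w^\circ)$, where
\begin{equation}\label{eq:Kcirc}
K_w^\circ=K_w-\frac{\Phi(m_w)}{c_w},\qquad m_w=\int\Re\big(\ov{\vp(t)}e_t\big)w(\diff t),\qquad c_w=\int|\vp(t)|^2w(\diff t).
\end{equation}
We denote the closures in $\cH^q$ of these two sets of influence functions by $\cA$ and $\cA^\circ$. The efficient influence function is $\psi^*=J^{-1}s$, and every $\psi$ with $Q(\psi)=I$ satisfies
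\begin{equation}\label{eq:pyth}
[\psi,\psi^T]=J^{-1}+[\psi-\psi^*,(\psi-\psi^*)^T].
\end{equation}

Let $\cT$ be the set of frequencies of any length with $\vp(t)\ne0$. For $t\in\cT$ write
\[
u_t=e_t/\vp(t)=\rho_t+i\eta_t,\qquad \rho_t,\eta_t\in\cH .
\]
Thus $\rho_t$ and $\eta_t$ are the influence functions of the log-modulus $\log|\vp_n(t)|$ and of the phase $\arg\vp_n(t)$, and $D\rho_t+iD\eta_t=\dot\vp(t)/\vp(t)$. Using finite sums only, put
\[
\cM=\operatorname{span}\{\rho_t:t\in\cT\},\qquad \cP=\operatorname{span}\{\eta_t:t\in\cT\},\qquad
\cC=\Big\{\sum_jc_j\rho_{t_j}:c_j\ge0,\ t_j\in\cT\Big\}.
\]
Let $\cL$ be the closed convex cone generated by $\{\Phi(g):g\in\cM\cup\cP\}$, and let $\cB$ be the closure of $N(\cL)$. The set $\cB$ describes a class of estimators that looks far larger than \eqref{eq:crit}. They match log-moduli with an arbitrary positive semidefinite weight \emph{matrix}, and phases with another one. Only cross terms between the two groups are excluded.

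\begin{definition}
A vector $v\in\R^q$ is a \emph{dispersion direction} if $v^TD\rho_t\le0$ for all $t\in\cT$, with strict inequality for some $t$. It is \emph{pure} if, in addition, $v^TD\eta_t=0$ for all $t\in\cT$.
\end{definition}

\begin{theorem}[Attainable influence functions]\label{th:structure}
Under Assumptions A and B we have $\cA\subset\cA^\circ=\cB$. If there is no dispersion direction, then $\cA=\cB$.
\end{theorem}

\subsection{Reaching the Cram\'er--Rao bound}

The next assumption ensures that cross terms between modulus and phase are not needed.

\begin{assumptionC}[Modulus and phase]
At least one of the following holds.
\begin{enumerate}[label=$(c.\arabic*)$]
\item\label{c1} The components of $s$ belong to $\ov\cM$.
\item\label{c2} There is no pair $v\ne0$, $h\in\cH$ with $[h,\rho_t]=v^TD\rho_t$ and $[h,\eta_t]=0$ for all $t\in\cT$.
\end{enumerate}
\end{assumptionC}

Condition \ref{c1} says that the moduli carry all the information. Condition \ref{c2} says that no perturbation with finite information reproduces the effect of a parameter change on the modulus while leaving the phase fixed.

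\begin{proposition}\label{pr:C}
Under Assumptions A and B, each of the following implies Assumption C.
\begin{enumerate}[label=(\roman*)]
\item The model is symmetric: $(X_j)$ and $(-X_j)$ have the same law for every $\theta$.
\item $X_1$ takes values in $\{0,1,2,\dots\}$ and $\E z^{X_1}\ne0$ for $|z|\le1$. This is the case if $X_1$ is compound Poisson.
\item $X_1\ge0$, all blocks are infinitely divisible under $\theta_0$, and for each $v\ne0$ there is a frequency $t$ with nonnegative entries such that $y\mapsto v^T\dot\vp(yt)/\vp(yt)$, $y\in\R$, has no entire extension.
\item For each $v\neq 0$ there is a zero $t_0$ of $\vp$ with $v^T\dot\vp(t_0)\ne0$, near which $(\Re\vp,\Im\vp)$ is continuously differentiable in $t$ with Jacobian of rank two.
\end{enumerate}
In case (i) every dispersion direction is pure, and in case (iv) there is none. For count valued processes \ref{a2} holds automatically.
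\end{proposition}

Let $\Pi g=(Dg)^T\psi^*$ be the orthogonal projection of $g\in\cH$ onto the span of the scores. For $v\neq0$ define
\begin{equation}\label{eq:kappa}
\kappa(v)=\inf\Big\{\frac{\|g-\Pi g\|^2}{(v^TDg)^2}:\ g\in\ov\cC,\ v^TDg\ne0\Big\}.
\end{equation}

\begin{theorem}[Efficiency of $\hat\theta_w$]\label{th:main}
Let Assumptions A, B and C hold.
\begin{enumerate}[label=(\alph*)]
\item If there is no dispersion direction, then $J^{-1}$ is attainable.
\item For every $v\ne0$ the number $\kappa(v)$ is finite and the matrix
\begin{equation}\label{eq:frontier}
J^{-1}+\kappa(v)\,vv^T
\end{equation}
is attainable. In particular, for every matrix $B$ with $q$ columns and rank less than $q$ there are weights $w_k$ with $BV_{w_k}B^T\to BJ^{-1}B^T$. Moreover, $J^{-1}$ is attainable if
\begin{equation}\label{eq:cone}
a^Ts\in\ov\cC\quad\text{for some }a\ne0 .
\end{equation}
\item If there is a pure dispersion direction, then (b) cannot be improved. For every weight $w$ there is $v\ne0$ with $V_w\ge J^{-1}+\kappa(v)vv^T$ in the Loewner order, and $J^{-1}$ is attainable only if \eqref{eq:cone} holds.
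\end{enumerate}
\end{theorem}

For symmetric models, therefore, the Cram\'er--Rao bound is attainable if and only if there is no dispersion direction or \eqref{eq:cone} holds. If $\vp>0$, then $-\cC$ is generated by the functions $1-\cos\la t,\bX_1\ra$, and \eqref{eq:cone} means that some nonzero combination of the scores is a limit of variograms.

\begin{theorem}[Efficiency of $\hat\theta_w^\circ$]\label{th:norm}
Under Assumptions A, B and C, the matrix $J^{-1}$ is attainable after normalization.
\end{theorem}

\begin{remark}
All attainable matrices can be reached with weights that are finite mixtures of Gaussian densities. Indeed, $t\mapsto e_t$ is bounded and continuous on $\R^p$ (see the Appendix), so $(K_w,m_w,c_w)$ is continuous under weak convergence of $w$. Such weights are strictly positive and have explicit Fourier transforms. For $p\ge3$ they meet all conditions on the weight in \citet{DSK}.
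\end{remark}

\begin{remark}
Like other optimal weights, ours depend on $\theta_0$, and in practice they would be computed at a pilot estimate. We make no claims about finite samples, and long memory is excluded by \ref{a1}. If dispersion directions exist but none is pure, we do not know the exact frontier for the unnormalized estimator. In that case \eqref{eq:frontier} is only an upper bound.
\end{remark}

\section{The role of the block length}\label{s4}

In this section the observations are iid and satisfy Assumptions A and B. Then every square integrable function of a finite block defines an element of $\cH$, and $s=S_1$ is the ordinary score. For centered $h=h(X_1)$ and $t=(t_1,\dots,t_p)\in\cT$, independence gives
\begin{equation}\label{eq:iid}
[h,u_t]=\sum_{j=1}^p\frac{\E[h(X_1)e^{it_jX_1}]}{\vp(t_j)} .
\end{equation}
Let $\ell_p$ be the infimum of $\tr(V_w-J^{-1})$ over all weights on $\R^p$.

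\begin{theorem}[Loss with blocks of length $p$]\label{th:block}\mbox{}
\begin{enumerate}[label=(\alph*)]
\item Let $\chi:\R\to\CC$ satisfy $\chi(0)=0$ and $\Re\chi\le0$. Suppose that there are square integrable functions $b$ and $c$ of $X_1$, with values in $\R$ and $\R^q$, such that $\E[be^{itX_1}]=\chi(t)\vp(t)$ and $\E[ce^{itX_1}]=\chi(t)\dot\vp(t)$ for $t\in\R$. If $\tau=\E[c^TJ^{-1}s]>0$, then
\[
\ell_p\ge\frac{\tau^2}{\E|c|^2+4(p-1)\,\E b^2\,\tr J},\qquad p\ge1 .
\]
\item If there is no dispersion direction and the components of $s$ are finite linear combinations of the $\rho_t$ with $t\in\cT\cap\R$, then $\ell_p=O(1/p)$.
\end{enumerate}
\end{theorem}

For a smooth density $f$ with sufficient integrability, one can take $\chi(t)=\pm it$, $b=\mp f'/f$ and $c=\mp(sf)'/f$. Then $\tau=\pm\E[s^TJ^{-1}s']$, so no finite block length is efficient unless $\E[s^TJ^{-1}s']$ happens to vanish. The choice $\chi(t)=-t^2$, $b=f''/f$ and $c=(sf)''/f$ gives $\tau=\E[s^TJ^{-1}s'']$.

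\begin{example}[The order $1/p$ is exact]
Let $f_\theta(x)\propto\exp\{-x^2/2+\theta(\cos2\omega x-4\cos\omega x)\}$ with $\theta_0=0$ and a fixed $\omega>0$. The function
\[
\dot\vp(t)/\vp(t)=e^{-2\omega^2}(\cosh2\omega t-1)-4e^{-\omega^2/2}(\cosh\omega t-1)
\]
is negative for small $t\neq0$ and positive for large $t$, so (b) applies. As $\omega\to0$, $s/\omega^4\to(X_1^4-3)/2$ and $s''/\omega^4\to6X_1^2$ in $L^2$, whence $\E[ss'']\sim36\omega^8$. For small $\omega$, part (a) applies as well, and $\ell_p$ is of exact order $1/p$.
\end{example}

\begin{example}[The gain from long blocks is unbounded]
Let $X_1=Y+2Y'$, where $Y$ and $Y'$ are independent Poisson variables with means $\lambda-2\theta$ and $\theta$. The mean $\lambda$ is known and $\theta$ measures overdispersion. With $z=e^{it}$ we have $\log\vp(t,\theta)=\lambda(z-1)+\theta(z-1)^2$. Since $\Re(z-1)^2=-|z-1|^2\cos t$ changes sign, there is no dispersion direction. By Proposition~\ref{pr:C}(ii) and Theorem~\ref{th:main}(a), $J^{-1}$ is attainable.

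Now let $p=1$, and let $h$ be the score for $\lambda$. Then $\|h\|^2\le1/(\lambda-2\theta_0)$, which is the information in $Y$. The identity $\Re\{\ov{(z-1)^2}(z-1)\}=-|z-1|^4/2$ gives $[h,\psi_w]=-1/2$ for every weight on $\R$, and hence $V_w\ge(\lambda-2\theta_0)/4$. Take $\theta_0=\lambda^2$ and let $\lambda\to0$. The statistic $g=1_{\{X_1\ge2\}}$ has $Dg\to1$ and variance $O(\lambda^2)$, so $J^{-1}=O(\lambda^2)$. The best efficiency with $p=1$ is therefore $O(\lambda)$.
\end{example}

\section{Examples}\label{s5}

\subsection{The Poisson-AR model}

Let $(Z_j)$ be a stationary Gaussian AR(1) process with mean $\beta$, coefficient $|\phi|<1$ and innovation variance $\sigma^2>0$. Given $(Z_j)$, the $X_j$ are independent Poisson variables with means $e^{Z_j}$, and $\theta=(\beta,\phi,\sigma)$. This model of the type introduced by \citet{Zeger} is the main example of \citet{DSK}.

The mixing coefficients of $(X_j)$ are bounded by those of $(Z_j)$, which decay geometrically. The score of $Z_1,\dots,Z_n$ is a quadratic polynomial in Gaussian variables with variance $O(n)$, so its fourth moment is $O(n^2)$. Conditioning on $X_1,\dots,X_n$ gives \ref{b1} and \ref{b2}. With $\gamma_0=\sigma^2/(1-\phi^2)$, the logarithms of $\E_\theta X_1$, $\E_\theta X_1(X_1-1)$ and $\E_\theta X_1X_2$ are
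\[
\beta+\gamma_0/2,\qquad 2\beta+2\gamma_0,\qquad 2\beta+(1+\phi)\gamma_0 .
\]
Their Jacobian is nonsingular, which gives \ref{b3}. Finally, $\E z^{X_1}$ is the Laplace transform of a lognormal law at $1-z$. That law is infinitely divisible \citep{Thorin}, so its Laplace transform has no zero in the closed right half plane. Hence Proposition~\ref{pr:C}(ii) applies.

Thus, at every parameter value, the criterion \eqref{eq:crit} can estimate any two of $\beta,\phi,\sigma$ jointly with efficiency arbitrarily close to one. The criterion \eqref{eq:normcrit} can do so for all three.

\subsection{Autoregressions with Gaussian, Laplace and Student-$t$ noise}

Let $X_j=\phi_1X_{j-1}+\dots+\phi_kX_{j-k}+\sigma\eps_j$ be causal, with $\theta=(\phi_1,\dots,\phi_k,\sigma)$. The noise density $f$ is Gaussian, Laplace, or Student-$t$ with $\nu>2$ degrees of freedom. These are smoothly parametrized, geometrically ergodic Markov models, for which \ref{a1} and Assumptions B are standard. They are symmetric, and $\vp>0$ because the noise is a scale mixture of normals.

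The score for $\sigma$ is, as an element of $\cH$, a positive multiple of $-\eps_1f'(\eps_1)/f(\eps_1)$. In the three cases $-xf'(x)/f(x)$ is a positive multiple of
\[
\lim_{y\to0}\frac{1-\cos yx}{y^2},\qquad \int_0^\infty\frac{1-\cos yx}{y^2}\,\diff y,\qquad \int_0^\infty(1-\cos yx)\,e^{-\sqrt\nu\,y}\,\diff y .
\]
Each $\cos y\eps_1$ is a positive multiple of some $\rho_t$, and on functions of $\eps_1$ the norm of $\cH$ is the standard deviation. By dominated convergence, \eqref{eq:cone} holds. So $J^{-1}$ is attainable without normalization.

\subsection{Stable laws}

Stable laws were the application considered by \citet{Paulson}. Let the $X_j$ be iid with chf $\exp(-|\sigma t|^\alpha)$, where $\theta=(\sigma,\alpha)$ and $\alpha<2$. This is a regular model with finite Fisher information \citep{DuMouchel}.

\begin{proposition}\label{pr:stable}
Each of the two diagonal entries of $V_w$ can be brought arbitrarily close to the corresponding entry of $J^{-1}$. However, there is $\alpha^*<2$ such that $J^{-1}$ is not attainable for $\alpha\in(\alpha^*,2)$.
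\end{proposition}

\subsection{Two further obstructions}

\begin{example}[The loss in one dimension can be arbitrarily large]
Let the $X_j$ be iid with $\log\vp(t,\theta)=\lambda(\cos t-1)+\theta(\cos2t-1)$, where $\lambda$ is known and $\theta_0=\lambda^2$. Increasing $\theta$ is a pure dispersion direction, so $-\psi_w\in\ov\cC$ for every weight (see \eqref{eq:pure} below). The score $h$ for $\lambda$ satisfies $\|h\|^2\le1/\lambda$. By \eqref{eq:iid} and $1-\cos2t\le4(1-\cos t)$, we have $[4h-s,\rho_t]\le0$ for all $t$. Hence $[h,\psi_w]\ge1/4$ and $V_w\ge\lambda/16$, whatever the block length.

As $\lambda\to0$, the statistic $1_{\{|X_1|=2\}}$ has variance $O(\lambda^2)$, and its mean has derivatives $1+o(1)$ in $\theta$ and $O(\lambda)$ in $\lambda$. The latter derivative is cancelled by subtracting $O(\lambda)1_{\{|X_1|=1\}}$. So the Cram\'er--Rao bound for $\theta$ is $O(\lambda^2)$ whether or not $\lambda$ is known. With $\lambda$ known, the efficiency is therefore $O(\lambda)$. By Theorem~\ref{th:main}(b), treating $\lambda$ as unknown lowers the best variance from at least $\lambda/16$ to $O(\lambda^2)$.
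\end{example}

\begin{example}[Assumption C cannot be dropped]
Let the $X_j$ be iid with density $f(x-\theta)$, where $f(x)=\exp(x-e^x)$ and $\theta_0=0$. Then $D\rho_t=0$ for all $t$, so $\cB\subset\ov\cP$. For $h=(f''/f)(X_1)$, formula \eqref{eq:iid} gives $[h,u_t]=-|t|^2$, so $h$ is orthogonal to $\cP$. In terms of the standard exponential variable $Y=e^{X_1}$ we have $s=Y-1$ and $h=Y^2-3Y+1$. Hence $J=1$, $[s,h]=1$ and $\|h\|^2=5$. Every $\psi\in\cB$ satisfies $1=[\psi,s-h/5]\le\|\psi\|\sqrt{4/5}$. By Theorem~\ref{th:structure}, $V_w\ge5/4$ and $V_w^\circ\ge5/4$ for all weights.
\end{example}

\appendix
\section{Appendix}

We first establish the properties of $\cH$ and of long blocks, and then prove the results of Sections~\ref{s3}--\ref{s5}.

\subsection{Preliminaries}

We use the inequality $|\cov(f,g)|\le4\alpha_k\|f\|_\infty\|g\|_\infty$ for real functions $f$ of $(X_j)_{j\le0}$ and $g$ of $(X_j)_{j\ge k}$ \citep[Section~1.2.2]{Doukhan}. Together with \ref{a1}, it shows that bounded pointwise convergence of functions of a fixed block implies convergence in $\cH$. It also shows that $t\mapsto e_t$ is bounded and continuous on each $\R^p$.

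Consequently, for $h\in\cH$ and fixed $p$, the set function $\nu_h(A)=[h,1_A(\bX_1)]$ is a finite signed measure of total mass zero. It is absolutely continuous with respect to the law of $\bX_1$, and $[h,g(\bX_1)]=\int g\,\diff\nu_h$ for bounded $g$. Its Fourier transform is
\[
\hat h(t)=[h,e_t].
\]
If $\hat h=0$ for all $p$, then $h=0$. By \ref{a2} and continuity it suffices that $\hat h$ vanishes on $\cT$. Hence $\cM+\cP$ is dense in $\cH$.

\proofof{Lemma~\ref{le:score}}
Fix $v\in\R^q$ and put $i_n=\E(v^TS_n)^2/n$, which is bounded by \ref{b2}. For a bounded function $g$ of $X_1,\dots,X_p$, let $\partial g=v^T\nabla_\theta\E_\theta g\,|_{\theta_0}$ and $G_n=\sum_{k=0}^{n-p}g^{(k)}$. Then $(n-p+1)\partial g=\cov(G_n,v^TS_n)$ and $\var(G_n)/n\to\|g\|^2$. So $(\partial g)^2\le\|g\|^2\liminf i_n$. The Riesz representation theorem gives $s$, with $v^TJv\le\liminf i_n$.

Conversely, let $g_p$ be $v^TS_p/\sqrt p$ clipped to $[-M,M]$, so that $\partial g_p\ge\sqrt p\,\E g_p^2$. Put $m=p+\lfloor\sqrt p\rfloor$. Splitting partial sums into residue classes modulo $m$ and using Minkowski's inequality gives
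\[
\|g_p\|^2\le m\sum_{k\in\Z}\cov(g_p,g_p^{(km)})\le m\Big(\E g_p^2+8M^2\sum_{k>\sqrt p}\alpha_k\Big)=p\,(\E g_p^2+o(1)).
\]
Since $(\partial g_p)^2\le v^TJv\,\|g_p\|^2$, it follows that $\limsup_p\E g_p^2\le v^TJv$. Letting $M\to\infty$ and using \ref{b2}, we get $\limsup i_n\le v^TJv$. Finally, $v^Ts=0$ would imply $v^TS_n=0$ for all $n$, so $J$ is nonsingular by \ref{b3}.\qed

\subsection{Long blocks}

\begin{lemma}\label{le:product}
For complex block functions $f$ and $g$, the product $fg^{(L)}$ converges weakly in $\cH+i\cH$ to $(\E g)f+(\E f)g$ as $L\to\infty$.
\end{lemma}

\begin{proof}
By bilinearity it suffices to show that $z_L=fg^{(L)}$ tends weakly to zero when $f$ and $g$ are real, centered and bounded by one. Let $h$ be a third such function. We may assume that all three depend on $X_1,\dots,X_p$. Put $\bar\alpha_k=1$ for $0\le k<p$ and $\bar\alpha_k=4\alpha_{k-p+1}$ for $k\ge p$. This sequence is nonincreasing and summable.

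For $0\le k\le L$, splitting off the leftmost factor $f$ gives $|\E z_Lz_L^{(k)}|\le\bar\alpha_k$, while $(\E z_L)^2\le\bar\alpha_L\le\bar\alpha_k$. For $k>L$ we have $|\cov(z_L,z_L^{(k)})|\le\bar\alpha_{k-L}$. Hence $\|z_L\|^2\le6\sum_k\bar\alpha_k$ for all $L$.

The product $fg^{(L)}h^{(k)}$ has three centered factors, at positions $0$, $L$ and $k$. One of the two outer positions is at distance at least $\max(L,|k|)/2$ from both other positions. By dominated convergence,
\[
|[z_L,h]|\le\sum_{k\in\Z}\bar\alpha_{\lceil\max(L,|k|)/2\rceil}\to0 .
\]
Since $(z_L)$ is bounded and block functions are dense, the claim follows.
\end{proof}

Let $\cK$ be the closure of the set of all $K_w$, and $\cK'$ the closure of the set of all triples $(K_w,m_w,c_w)$ in $\cH^q\times\cH\times\R$. Here singular $Q_w$ are allowed. Weights can be added after padding the frequencies with zeros, so both sets are closed convex cones. They are therefore weakly closed. Note that $N(K)\in\cA$ whenever $K\in\cK$ and $Q(K)$ is nonsingular.

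\begin{lemma}\label{le:sums}
If $g=u_{t_1}+\dots+u_{t_m}$ with $t_j\in\cT$, then $\Psi(g):=(\Phi(g),\Re g,1)$ belongs to $\cK'$. Moreover, $\Phi(\sum_jc_ju_{t_j})\in\cK$ for all $c_j\ge0$.
\end{lemma}

\begin{proof}
For $m=1$ take the point mass $|\vp(t_1)|^{-2}$ at $t_1$. For $m\ge2$, define the frequency $t(L)$ by $e_{t(L)}=e_{t_{m-1}}e_{t_m}^{(L)}$. By mixing, $\vp(t(L))\to\vp(t_{m-1})\vp(t_m)\ne0$. Lemma~\ref{le:product} shows that $u_{t(L)}\to u_{t_{m-1}}+u_{t_m}$ weakly. So $g$ is the weak limit of
\[
g_L=u_{t_1}+\dots+u_{t_{m-2}}+u_{t(L)},
\]
which is a sum of $m-1$ terms. Then $Dg_L\to Dg$ in $\CC^q$, and hence $\Psi(g_L)\to\Psi(g)$ weakly. The first claim follows by induction, because $\cK'$ is weakly closed.

As frequencies may be repeated, the second claim holds for integers $c_j$. It extends to rational $c_j$ by homogeneity, and to real $c_j$ by continuity.
\end{proof}

Only nonnegative coefficients occur in Lemma~\ref{le:sums}. The next lemma allows arbitrary signs at the price of one extra term. For $g\in\cM\cup\cP$, fix a representation $g=\sum_jc_j\rho_{t_j}$ or $g=\sum_jc_j\eta_{t_j}$. Put $\tilde g=g$ in the first case and $\tilde g=ig$ in the second, and let $g^+=\sum_j|c_j|\rho_{t_j}\in\cC$.

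\begin{lemma}\label{le:par}
Let $g\in\cM\cup\cP$ and $g_0\in g^++\cC$. Then $g_0+\tilde g$ and $g_0-\tilde g$ are nonnegative combinations of the $u_t$, and
\[
\Phi(g_0)+\Phi(g)=\tfrac12\{\Phi(g_0+\tilde g)+\Phi(g_0-\tilde g)\}\in\cK .
\]
\end{lemma}

\begin{proof}
The first claim follows from $2\rho_t=u_t+u_{-t}$ and $\rho_t\pm i\eta_t=u_{\pm t}$. The identity is the parallelogram law for $\Phi$, and Lemma~\ref{le:sums} applies to its right-hand side.
\end{proof}

When the extra term does not vanish, it can be turned into a single exactly matched moment condition.

\begin{lemma}\label{le:one}
Let $K\in\cL$ and $g\in\ov\cC$ with $d=Dg\ne0$. Let $R$ be the orthogonal projection of $\R^q$ onto $d^\perp$, and put $F=RK+\Phi(g)$. If $Q(F)$ is nonsingular, then $N(F)\in\cA$.
\end{lemma}

\begin{proof}
The set $\cA$ is closed and $N(F)$ is continuous in $(K,g)$. We may therefore assume first that $K=\sum_{l=1}^m\Phi(g_l)$ with $g_l\in\cM\cup\cP$, and then that $g\in\delta\sum_lg_l^++\cC$ for some $\delta>0$. For $\lambda\ge1/\delta$ we have $\lambda g\in g_l^++\cC$ for every $l$. Lemma~\ref{le:par} gives $K_\lambda=K+m\lambda^2\Phi(g)\in\cK$. Since $R\Phi(g)=0$,
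\[
\{R+(m\lambda^2)^{-1}(I-R)\}K_\lambda\to F,\qquad\lambda\to\infty .
\]
The matrix in braces is nonsingular. So $Q(K_\lambda)$ is nonsingular for large $\lambda$, and $N(K_\lambda)\to N(F)$.
\end{proof}

\subsection{Proofs of the main results}

\proofof{Theorem~\ref{th:structure}}
\textbf{Step 1: $\cA\cup\cA^\circ\subset\cB$.} For $t\in\cT$ and $r\in\ov\cM$,
\begin{equation}\label{eq:split}
\Phi(e_t-\vp(t)r)=|\vp(t)|^2\{\Phi(\rho_t-r)+\Phi(\eta_t)\}\in\cL .
\end{equation}
By \ref{a2} the left-hand side lies in $\cL$ for all $t$. Its integral with respect to $w$ is $K_w$ for $r=0$, and $K_w^\circ$ for $r=m_w/c_w\in\ov\cM$. So both belong to $\cL$.

\textbf{Step 2: $\cB\subset\cA^\circ$.} By continuity and scale invariance of $N$, it suffices to consider $K=\sum_{l=1}^m\Phi(g_l)$ with nonsingular $Q(K)$, where the $g_l\in\cM\cup\cP$ have even integer coefficients. Put $g_0=\sum_lg_l^+$. Each of the $2m$ elements $g_0\pm\tilde g_l$ is then a finite sum of terms $u_t$ (note that $u_0=0$ in $\cH$). Adding their images under $\Psi$ and using Lemmas~\ref{le:sums} and \ref{le:par}, we obtain
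\[
\big(2m\Phi(g_0)+2K,\ 2mg_0,\ 2m\big)\in\cK' .
\]
Choose weights whose triples converge to this point. By \eqref{eq:Kcirc}, $K_w^\circ\to2K$, and hence $N(K)\in\cA^\circ$.

\textbf{Step 3: No dispersion direction.} The convex cone $D\cC$ spans the finite-dimensional space $D\cM$. If it were a proper subset, it would lie in a closed half space of $D\cM$ bounded by a hyperplane through the origin. The outer normal would be a dispersion direction. Hence $D\cC=D\cM$. For $g\in\cM\cup\cP$ we can therefore find $g_0\in g^++\cC$ with $Dg_0=0$. Then $\Phi(g_0)=0$, and Lemma~\ref{le:par} gives $\Phi(g)\in\cK$. Thus $\cL\subset\cK$ and $\cB\subset\cA$.\qed

\begin{lemma}\label{le:C}
Under Assumptions A, B and C, $P\psi^*\in\cL$ for every symmetric positive semidefinite matrix $P$.
\end{lemma}

\begin{proof}
Since $\Phi(a^T\psi^*)=aa^T\psi^*$, it suffices to show that $\Phi(g)\in\cL$ for all $g$ in the span of the scores. Under \ref{c1} this follows from the continuity of $\Phi$.

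Assume \ref{c2}. The choices $h=0$ and $h=v^Ts$ show that $D\cM=D\cP=\R^q$. Let $\cM_0$, $\cP_0$ and $\cH_0$ be the kernels of $D$ in $\cM$, $\cP$ and $\cH$. Suppose that $h\in\cH_0$ is orthogonal to $\cM_0+\cP_0$. Then there are $v,v'\in\R^q$ with $[h,\cdot]=v^TD$ on $\cM$ and $[h,\cdot]=v'^TD$ on $\cP$. Condition \ref{c2}, applied to $h-v'^Ts$, gives $v=v'$. As $\cM+\cP$ is dense, $h=v^Ts$, and $0=Dh=Jv$ implies $h=0$. So $\cM_0+\cP_0$ is dense in $\cH_0$, and $\cM+\cP_0$ is dense in $\cH$.

Let $g=g_1+g_2$ with $g_1\in\cM$ and $g_2\in\cP_0$, and choose $g_3\in\cP$ with $Dg_3=Dg_1$. Then
\[
\Phi(g_1)+\Phi(\delta g_3+\delta^{-1}g_2)=(Dg_1)(g+\delta^2g_3)\to\Phi(g),\qquad\delta\to0 .
\]
Hence $\Phi(g)\in\cL$ for a dense set of $g$, and so for all $g\in\cH$.
\end{proof}

\proofof{Theorems~\ref{th:main} and \ref{th:norm}}
Lemma~\ref{le:C} with $P=I$ gives $\psi^*\in\cB$. Theorem~\ref{th:main}(a) and Theorem~\ref{th:norm} now follow from Theorem~\ref{th:structure}.

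(b) Under either \ref{c1} or \ref{c2} we have $D\cM=\R^q$. So the set in \eqref{eq:kappa} is nonempty and $\kappa(v)<\infty$. Take $g\in\ov\cC$ with $d=Dg$ and $v^Td\ne0$, and define
\[
\psi=\psi^*+v\,\frac{g-\Pi g}{v^Td}.
\]
Let $P$ and $R$ be the orthogonal projections onto $v^\perp$ and $d^\perp$. Then $Q(\psi)=I$, $P\psi=P\psi^*$ and $d^T\psi=g$. Therefore
\[
F:=RP\psi^*+\Phi(g)=(RP+dd^T)\psi .
\]
If $(RP+dd^T)x=0$, then $d^Tx=0$ and $x^TPx=x^TRPx=0$. So $x$ is a multiple of $v$ that is orthogonal to $d$, and $x=0$. Thus $Q(F)=RP+dd^T$ is nonsingular and $N(F)=\psi$. Lemmas~\ref{le:C} and \ref{le:one} give $\psi\in\cA$. By \eqref{eq:pyth},
\[
[\psi,\psi^T]=J^{-1}+\frac{\|g-\Pi g\|^2}{(v^Td)^2}\,vv^T .
\]
The attainable matrices form a closed set, so we may take the infimum over $g$. For the statement about $B$, choose $v\neq0$ with $Bv=0$. If \eqref{eq:cone} holds, the choice $g=a^Ts$ shows that $\kappa(a)=0$.

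(c) Let $v_0$ be a pure dispersion direction. By \eqref{eq:split}, $-v_0^T\Phi(e_t)=-|\vp(t)|^2(v_0^TD\rho_t)\rho_t\in\cC$ for $t\in\cT$. By \ref{a2} and integration, $-v_0^TK_w\in\ov\cC$. Since $Q_w$ is symmetric, this means that
\begin{equation}\label{eq:pure}
a_w^T\psi_w\in\ov\cC\quad\text{for the unit vector}\quad a_w=-Q_wv_0/|Q_wv_0| .
\end{equation}
Write $a=a_w$, $g=a^T\psi_w$ and $\Delta=V_w-J^{-1}$. Then $Dg=a$, and $\|g-\Pi g\|^2=a^T\Delta a$ by \eqref{eq:pyth}. If $a^T\Delta a=0$, then $\kappa(a)=0$ and we take $v=a$. Otherwise we take $v=\Delta a$. Then $\kappa(v)\le1/(a^T\Delta a)$, and the Cauchy--Schwarz inequality gives
\[
\Delta\ge vv^T/(a^T\Delta a)\ge\kappa(v)\,vv^T .
\]
Finally, suppose that $V_{w_k}\to J^{-1}$. Then $\psi_{w_k}\to\psi^*$ by \eqref{eq:pyth}. Along a subsequence $a_{w_k}$ converges to a unit vector $a$, and \eqref{eq:pure} yields $(J^{-1}a)^Ts\in\ov\cC$.\qed

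\proofof{Proposition~\ref{pr:C}}
(i) Here $\rho_t$ and $\eta_t$ are multiples of $\cos\la t,\bX_1\ra$ and $\sin\la t,\bX_1\ra$. By symmetry $\cM$ is orthogonal to $\cP$, so $\cH=\ov\cM\oplus\ov\cP$. Since $\vp(t,\theta)$ is real for all $\theta$, we have $D\eta_t=0$. This gives \ref{c1}, and shows that all dispersion directions are pure.

(ii) We use the following uniqueness property. An absolutely convergent power series on the closed unit polydisc vanishes identically if it vanishes on a product of arcs of the unit circle. This follows by applying the corresponding fact for one variable to each coordinate in turn. Applied to the generating function $G(z)=\E[z_1^{X_1}\cdots z_p^{X_p}]$, it gives \ref{a2}.

Let $h$ be orthogonal to $\cM$, and let $G_h$ be the generating function of $\nu_h$. Then $\Re(G_h/G)=0$ at all points of the torus where $G\ne0$. By the hypothesis and uniform continuity, there is an arc $U$ around $1$ such that $G(z)\ne0$ whenever one coordinate of $z$ lies in the closed disc and all others lie in $U$. As a function of that coordinate, $G_h/G$ is analytic in the disc, continuous on its closure, and has real part zero on the circle. It is therefore constant. Hence $G_h/G$ is constant on $U^p$, with value $G_h(1,\dots,1)=0$. By uniqueness $G_h=0$ for every $p$, so $h=0$. Thus $\ov\cM=\cH$, and \ref{c1} holds.

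For (iii) and (iv), suppose that $v$ and $h$ violate \ref{c2}. Then
\begin{equation}\label{eq:viol}
\hat h(t)/\vp(t)=\Re\big(v^T\dot\vp(t)/\vp(t)\big),\qquad t\in\cT .
\end{equation}

(iii) Let $t$ have nonnegative entries. The variable $\la t,\bX_1\ra$ is nonnegative and infinitely divisible, so $\vp(yt)\ne0$ for $\Im y\ge0$. Both $\hat h$ and $v^T\dot\vp$ are Fourier transforms of finite signed measures on $[0,\infty)^p$. So $F(y)=v^T\dot\vp(yt)/\vp(yt)$ and $F_h(y)=\hat h(yt)/\vp(yt)$ are analytic in the upper half plane and continuous on its closure. By \eqref{eq:viol}, $F_h$ and $i(F-F_h)$ are real on $\R$. By Schwarz reflection both have entire extensions. Then so has $F$, contrary to the hypothesis.

(iv) The map $\vp$ is open at $t_0$, so $\vp/|\vp|$ takes every value of modulus one in every neighborhood of $t_0$. By \eqref{eq:viol}, $2\hat h=v^T\dot\vp+\ov{v^T\dot\vp}\,\vp/\ov\vp$ on $\cT$. The right-hand side has no limit at $t_0$, which contradicts the continuity of $\hat h$. Also, $\Re(v^T\dot\vp/\vp)$ takes both signs near $t_0$, so $v$ is not a dispersion direction.\qed

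\proofof{Theorem~\ref{th:block}}
(a) The functions $b$ and $c$ are centered because $\chi(0)=0$. Define
\[
h=c(X_0)+\sum_{k=1}^{p-1}\{s(X_0)b(X_k)+b(X_0)s(X_k)\}\in\cH^q .
\]
The $p$ summands are orthogonal, so $\|h\|^2\le\E|c|^2+4(p-1)\,\E b^2\,\tr J$. For $t\in\R^p$, independence gives
\[
[h,e_t]=\sum_{j=1}^p\dot\vp(t_j)\Big(\chi(t_j)+\sum_{l\ne j}\chi(t_l)\Big)\prod_{l\ne j}\vp(t_l)=\dot\vp(t)\sum_{l=1}^p\chi(t_l).
\]
Hence every weight on $\R^p$ satisfies
\[
\tr[\psi_w,h^T]=\int|Q_w^{-1/2}\dot\vp(t)|^2\sum_{l=1}^p\Re\chi(t_l)\,w(\diff t)\le0 .
\]
On the other hand, $\tr[\psi^*,h^T]=\tau$. So $\tau\le\|\psi^*-\psi_w\|\,\|h\|$, and \eqref{eq:pyth} gives the bound.

(b) As in Step~3 above, $D\cC=D\cM=\R^q$. By \eqref{eq:iid}, this cone is generated by the vectors $D\rho_t$ with scalar $t$. Choose a finite set $F\subset\cT\cap\R$ such that the $D\rho_t$, $t\in F$, generate $\R^q$ as a cone, and such that $U=\operatorname{span}\{\rho_t:t\in F\}$ contains the components of $s$. Let $\cK_F$ be the convex cone, without closure, generated by the $\Phi(g)$ for which $g$ is a finite sum of terms $u_t+u_{-t}$ with $t\in F$. It lies in the finite-dimensional space $E=\{K\in U^q:Q(K)\text{ is symmetric}\}$.

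The argument of Lemma~\ref{le:par} and Step~3, restricted to $F$, shows that $\Phi(g)\in\ov{\cK_F}$ for all $g\in U$. If $K\in E$ and $Q(K)$ is positive definite, then $K$ is the sum of the $\Phi(g)$ over the components $g$ of $Q(K)^{-1/2}K$. So $s$ is an interior point of $\ov{\cK_F}$ in $E$. A convex set in finite dimensions contains the interior of its closure. Hence there is a finite representation
\[
s=\sum_lw_l\Phi(g_l),\qquad w_l>0,\qquad g_l=\sum_{j=1}^mu_{t_{lj}},\qquad t_{lj}\in\cT\cap\R ,
\]
where terms $u_0=0$ have been added to obtain a common $m\ge2$.

Let $p\ge m$ and $M=\lfloor p/m\rfloor$. For $1\le L\le M$, let $t(l,L)\in\R^p$ have the entry $t_{lj}$ at position $jL$, $j=1,\dots,m$, and zeros elsewhere. Expanding the product $u_{t(l,L)}$ in centered factors gives $u_{t(l,L)}=g_l+z_{l,L}$. Here $z_{l,L}$ is a sum of products of at least two centered functions of distinct variables among $X_L,\dots,X_{mL}$. By independence, $Dz_{l,L}=0$ and the norms of the $z_{l,L}$ are bounded uniformly in $L$. Moreover, the real and imaginary parts of $z_{l,L}$ are orthogonal to those of $z_{l',L'}$ unless $jL=j'L'$ for some $1\le j,j'<m$. For each $L$ this leaves fewer than $m^2$ values of $L'$.

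Let $w$ put mass $w_lM^{-1}|\vp(t(l,L))|^{-2}$ at each $t(l,L)$. Then $Q_w=J$ and
\[
\|K_w-s\|^2=\Big\|\frac1M\sum_{L=1}^M\sum_lw_l\,\Re\big(\ov{Dg_l}\,z_{l,L}\big)\Big\|^2=O(1/M).
\]
By \eqref{eq:pyth}, $\ell_p=O(1/p)$.\qed

\proofof{Proposition~\ref{pr:stable}}
The model is symmetric, so the first claim follows from Theorem~\ref{th:main}(b). Increasing $\sigma$ is a pure dispersion direction. By Theorem~\ref{th:main}(c), it remains to show that \eqref{eq:cone} fails for $\alpha$ near two. We may take $\sigma=1$. The density $f_\alpha$ is positive, and the scores $-1-xf_\alpha'/f_\alpha$ and $\partial_\alpha f_\alpha/f_\alpha$ are continuous and even.

\textbf{Step 1: A necessary condition.} Suppose that $g=a^Ts\in\ov\cC$. Let $\xi$ be continuous with compact support and $\int\xi=0$, and put $h(x)=f_\alpha(x)^{-1}\int\xi(x+y)\xi(y)\,\diff y$. By \eqref{eq:iid},
\[
[h,u_t]=\sum_j\frac{|\int\xi(x)e^{it_jx}\diff x|^2}{\vp(t_j)}\ge0 .
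\]
Hence $\iint g(x-y)\xi(x)\xi(y)\,\diff x\,\diff y=[h,g]\ge0$. Letting $\xi$ approach a combination of point masses shows that $\gamma=g(0)-g$ is conditionally negative definite. That is, $\sum_{j,l}c_jc_l\gamma(x_j-x_l)\le0$ whenever $\sum_jc_j=0$.

\textbf{Step 2: The scores near $\alpha=2$.} Expansions of the following kind are due to \citet{NS}; we derive what is needed. In $f_\alpha(x)=\pi^{-1}\Re\int_0^\infty\exp(itx-t^\alpha)\,\diff t$, rotate the contour to $\arg t=\pi/8$. There $|e^{-t^\alpha}|\le1$ and $|e^{-t^\alpha}-1|\le|t|^\alpha$. Differentiating under the integral gives, uniformly for $\alpha\in[3/2,2]$ and $x\ge2$,
\[
\partial_\alpha f_\alpha(x)=\partial_\alpha(C_\alpha x^{-1-\alpha})+O(x^{-1-2\alpha}\log x),\qquad
\partial_\alpha f_\alpha'(x)=O(x^{-2-\alpha}\log x).
\]
Here $C_\alpha=\pi^{-1}\Gamma(1+\alpha)\sin(\pi\alpha/2)$ has value $0$ and derivative $-1$ at $\alpha=2$.

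Let $\alpha=2-\eps$, $x_\eps=2\sqrt{\log(1/\eps)}$ and $x=yx_\eps$ with fixed $y>0$. As $\eps\to0$, the first derivative above is $-x^{-3}(1+o(1))$, uniformly over indices in $[2-\eps,2]$. Integrating over this interval gives
\[
f_\alpha(x)=f_2(x)+\eps x^{-3}(1+o(1)),\qquad f_\alpha'(x)=-\tfrac x2f_2(x)+O(\eps x^{-4}\log x),
\]
where $f_2(x)=(4\pi)^{-1/2}\eps^{y^2}$. Consequently, for $y\ne1$,
\begin{equation}\label{eq:stablelim}
-\frac{2}{x_\eps^2}\,\frac{xf_\alpha'(x)}{f_\alpha(x)}\to y^21_{\{y<1\}},\qquad
-\eps\Big(\frac{\partial_\alpha f_\alpha(x)}{f_\alpha(x)}-\frac{\partial_\alpha f_\alpha(0)}{f_\alpha(0)}\Big)\to1_{\{y>1\}} .
\end{equation}

\textbf{Step 3: Conclusion.} Suppose that \eqref{eq:cone} holds along a sequence $\alpha\uparrow2$. A positive multiple of $\gamma(yx_\eps)$ is a combination of the two left-hand sides in \eqref{eq:stablelim} with a unit vector of coefficients. Along a subsequence this vector converges to a unit vector $(a_1,a_2)$. Put
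\[
\gamma_\infty(y)=a_1y^21_{\{|y|<1\}}+a_21_{\{|y|>1\}},\qquad\delta=2/5 .
\]
By Step~1, the matrix $(\gamma_\infty((j-l)\delta))_{0\le j,l\le4}$ is conditionally negative definite, with zero diagonal. So there are Euclidean points $x_0,\dots,x_4$ with $|x_j-x_l|^2=\gamma_\infty((j-l)\delta)$ \citep{Schoenberg}. Since $\gamma_\infty(2\delta)=4\gamma_\infty(\delta)$, all increments $x_{j+1}-x_j$ are equal. Thus $\gamma_\infty(3\delta)=9a_1\delta^2$ and $\gamma_\infty(4\delta)=16a_1\delta^2$. Both values equal $a_2$, so $a_1=a_2=0$, a contradiction.\qed

\begin{thebibliography}{99}

\bibitem[Alquier et~al.(2026)]{AFP}
P.~Alquier, J.-D. Fermanian and B.~Poignard. Estimation of time series by Maximum Mean Discrepancy. arXiv:2601.11233, 2026.

\bibitem[Besbeas and Morgan(2001)]{BM}
P.~Besbeas and B.~J.~T. Morgan. Integrated squared error estimation of Cauchy parameters. \emph{Statist. Probab. Lett.}, 55:397--401, 2001.

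\bibitem[Briol et~al.(2019)]{Briol}
F.-X. Briol, A.~Barp, A.~B. Duncan and M.~Girolami. Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944, 2019.

\bibitem[Carrasco and Florens(2014)]{CF}
M.~Carrasco and J.-P. Florens. On the asymptotic efficiency of GMM. \emph{Econometric Theory}, 30:372--406, 2014.

\bibitem[Carrasco et~al.(2007)]{CCFG}
M.~Carrasco, M.~Chernov, J.-P. Florens and E.~Ghysels. Efficient estimation of general dynamic models with a continuum of moment conditions. \emph{J. Econometrics}, 140:529--573, 2007.

\bibitem[Davis et~al.(2019)Davis, do~R\^ego~Sousa, and Kl\"uppelberg]{DSK}
R.~A. Davis, T.~do~R\^ego Sousa and C.~Kl\"uppelberg. Indirect inference for time series using the empirical characteristic function and control variates. arXiv:1904.08276, 2019.

\bibitem[Doukhan(1994)]{Doukhan}
P.~Doukhan. \emph{Mixing: Properties and Examples}. Springer, New York, 1994.

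\bibitem[DuMouchel(1973)]{DuMouchel}
W.~H. DuMouchel. On the asymptotic normality of the maximum-likelihood estimate when sampling from a stable distribution. \emph{Ann. Statist.}, 1:948--957, 1973.

\bibitem[Feuerverger(1990)]{Feuerverger}
A.~Feuerverger. An efficiency result for the empirical characteristic function in stationary time-series models. \emph{Canad. J. Statist.}, 18:155--161, 1990.

\bibitem[Feuerverger and McDunnough(1981)]{FM}
A.~Feuerverger and P.~McDunnough. On some Fourier methods for inference. \emph{J. Amer. Statist. Assoc.}, 76:379--387, 1981.

\bibitem[Gallant and Long(1997)]{GL}
A.~R. Gallant and J.~R. Long. Estimating stochastic differential equations efficiently by minimum chi-squared. \emph{Biometrika}, 84:125--141, 1997.

\bibitem[Heathcote(1977)]{Heathcote}
C.~R. Heathcote. The integrated squared error estimation of parameters. \emph{Biometrika}, 64:255--264, 1977.

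\bibitem[Jenssen et~al.(2006)]{Jenssen}
R.~Jenssen, J.~C. Principe, D.~Erdogmus and T.~Eltoft. The Cauchy--Schwarz divergence and Parzen windowing: connections to graph theory and Mercer kernels. \emph{J. Franklin Inst.}, 343:614--629, 2006.

\bibitem[Knight and Yu(2002)]{KY}
J.~L. Knight and J.~Yu. Empirical characteristic function in time series estimation. \emph{Econometric Theory}, 18:691--721, 2002.

\bibitem[Nagaev and Shkol'nik(1988)]{NS}
A.~V. Nagaev and S.~M. Shkol'nik. Some properties of symmetric stable distributions close to the normal distribution. \emph{Theory Probab. Appl.}, 33:139--144, 1988.

\bibitem[Paulson et~al.(1975)]{Paulson}
A.~S. Paulson, E.~W. Holcomb and R.~A. Leitch. The estimation of the parameters of the stable laws. \emph{Biometrika}, 62:163--170, 1975.

\bibitem[Schoenberg(1938)]{Schoenberg}
I.~J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 44:522--536, 1938.

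\bibitem[Thorin(1977)]{Thorin}
O.~Thorin. On the infinite divisibility of the lognormal distribution. \emph{Scand. Actuar. J.}, 1977:121--148, 1977.

\bibitem[Zeger(1988)]{Zeger}
S.~L. Zeger. A regression model for time series of counts. \emph{Biometrika}, 75:621--629, 1988.

\end{thebibliography}

\end{document}
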